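# Optimal noise for private degrees: The logistic law and the failure of sufficiency in the β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree sequence is sufficient for the $\beta$-model of random graphs, and the standard way to protect it under $\varepsilon$-edge differential privacy is to add discrete Laplace noise. We determine when this is optimal among all private mechanisms, and what replaces it when it is not. Let $\lambda$ be the order of the average degree. First, if $\varepsilon^2\lambda\to\infty$, discrete Laplace noise is asymptotically optimal. Second, if $\lambda^{-1}\log^2n\ll\varepsilon\ll(\lambda\log n)^{-1/2}$, the optimal error law is logistic. One mechanism attains it and is locally minimax for all convex losses at once, both for the degrees and for $\beta$. Third, in this regime no mechanism that sees only the degree sequence improves on Laplace noise. Reducing the graph to its sufficient statistic therefore multiplies the optimal mean squared error by $24/\pi^2$. The logistic law arises from the facets of the polytope of degree sequences, which also govern the existence of the MLE.

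## 1. Introduction and motivation

A common recipe for private inference in an exponential family is to compute the sufficient statistic, perturb it, and account for the perturbation in the analysis. Karwa and Slavković (2016) carried this out for the $\beta$-model. They add discrete Laplace noise to the degrees, project the result onto the graphical sequences and solve the likelihood equations. For $\varepsilon$ of order at least $(\log n)^{-1/2}$, their estimator has the consistency and asymptotic normality of the nonprivate MLE [Chatterjee, Diaconis and Sly (2011), Yan and Xu (2013)].

In that range the noise is negligible next to the sampling error. Their goal of optimal private inference therefore leaves two questions. Is Laplace noise the least that privacy requires? And once the noise matters, is it right to begin by reducing the graph to its degrees?

Later work extended the asymptotic theory to other models [Fan, Zhang and Yan (2020)] and to edgewise randomization [Chang et al. (2024)]. Closest to this paper, Mandal and Nandy (2026) obtain minimax rates for graph and hypergraph $\beta$-models under local and central privacy. Rates cannot answer either question, since the competing mechanisms have errors of the same order.

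Exact optimality is known in other settings. Discrete Laplace noise is universally optimal for one count [Ghosh, Roughgarden and Sundararajan (2012)], although no mechanism has that property for histograms [Brenner and Nissim (2014)]. Dong, Su and Zhang (2021) obtain sharp constants for additive noise in high dimensions. It is also known that perturbing a sample mean can be suboptimal under strong privacy [McMillan, Smith and Ullman (2022), Hopkins, Kamath and Majid (2022)]. In the $\beta$-model, however, each record is one bit and affects only two counts, so there are no outliers to trim.

We answer both questions, for dense and sparse graphs, outside a window of logarithmic width around $\varepsilon^2\lambda=1$. Our contributions are as follows.

1. Theorem 1 is a finite-sample bound. It shows that the errors of any private release have tails at least as heavy as the discrete Laplace law, up to a term that vanishes when $\varepsilon^2\lambda\to\infty$.

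2. Theorem 2 gives two efficiency bounds for the regime in which privacy noise dominates sampling error. The bound for all mechanisms is the logistic law with scale $1/\varepsilon$. The bound for mechanisms based on the degrees is the Laplace law with scale $2/\varepsilon$.

3. Algorithm 1 and Theorem 3 give a mechanism whose errors are asymptotically independent and logistic. It is $\varepsilon$-private on every graph, whether or not the model holds.

Sections 2 and 3 introduce the model and the risk. Section 4 states the results, and Section 5 compares the two mechanisms. Section 6 discusses what remains open. Proofs are in Section 7.

## 2. Degree sequences and the β-model

Let $E$ be the set of unordered pairs from $\{1,\dots,n\}$. We identify a graph with a vector $A\in\{0,1\}^E$. Let $D:\mathbb R^E\to\mathbb R^n$ be the linear map for which $d=DA$ is the degree sequence, so that $(D^\top x)_{ij}=x_i+x_j$.

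The convex hull of the degree sequences is $D[0,1]^E$. It is described by the inequalities

$$\sum_{i\in S}d_i-\sum_{i\in S'}d_i\le |S|\,(n-1-|S'|),\qquad S\cap S'=\varnothing. \tag{2.1}$$

Every integer point of this polytope with even sum is a degree sequence. This is a form of the Erdős–Gallai theorem [Mahadev and Peled (1995), Chapter 3].

In the $\beta$-model the $A_{ij}$ are independent, with means $p_{ij}=e^{\beta_i+\beta_j}/(1+e^{\beta_i+\beta_j})$. Write

$$v_{ij}=p_{ij}(1-p_{ij}),\qquad v_i=\sum_{j\ne i}v_{ij},\qquad \mu(\beta)=Dp,\qquad V=D\operatorname{diag}(v_{ij})D^\top .$$

Fix $L>0$, let $\log n\le\lambda\le n$, and take the parameter space

$$\Theta=\{\beta:\ |\beta_i-\tfrac12\log(\lambda/n)|\le L\text{ for all }i\}.$$

The case $\lambda=n$ is that of Karwa and Slavković. On $\Theta$ we have $p_{ij}\asymp v_{ij}\asymp\lambda/n$ and $1-p_{ij}\ge c$.

Limits are taken as $n\to\infty$. Numbered constants depend only on $L$. Unnumbered constants may also depend on quantities held fixed in a proof. We use two standard estimates; for a sharp form of the first, see Hillar, Lin and Wibisono (2012).

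**Lemma 1.** *For $n\ge3$ and any weights $v_{ij}\asymp\lambda/n$, we have $\|V^{-1}r\|_\infty\le C_0\|r\|_\infty/\lambda$.*

**Lemma 2** [a special case of Bandeira and van Handel (2016)]. *Let $W$ be a symmetric $n\times n$ matrix with zero diagonal. Suppose its entries above the diagonal are independent, centered and bounded by $C$, with variances at most $C\lambda/n$. Then $\mathbb E\|W\|\le C'\sqrt\lambda$. For each $r$, we have $\|W\|\le C(r)\sqrt\lambda$ with probability at least $1-n^{-r}$.*

## 3. Edge differential privacy and risk

**Definition 1** (Private and degree-based mechanisms). A mechanism $Q$ is *$\varepsilon$-private* if $Q(\cdot\mid A)\le e^\varepsilon Q(\cdot\mid A')$ whenever $A$ and $A'$ differ in one edge [Dwork et al. (2006)]. It is *degree-based* if $Q(\cdot\mid A)$ depends on $A$ only through $DA$.

The discrete Laplace mechanism adds to the degrees independent copies of a variable $\xi$ with

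$$\mathbb P(\xi=t)=\frac{1-\alpha}{1+\alpha}\,\alpha^{|t|},\qquad t\in\mathbb Z,\quad \alpha=e^{-\varepsilon/2}.$$

It is $\varepsilon$-private and degree-based, and so is any post-processing of it.

We compare mechanisms locally. Choose any $\beta^\circ$ such that

$$U=\{\beta:\|\beta-\beta^\circ\|_\infty\le(\varepsilon\lambda)^{-1/2}\}\subset\Theta,$$

and put $\omega_i=v_i/\sum_jv_j$, evaluated at $\beta^\circ$. In a sparse graph, $\omega$ is approximately the law of an endpoint of a random edge. A *loss* is a convex nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ of polynomial growth.

**Definition 2** (Local minimax risk). The risk of a mechanism with output $Y\in\mathbb Z^n$ is

$$\sup_{\beta\in U}\ \sum_i\omega_i\,\mathbb E_\beta\,\ell(\varepsilon|Y_i-d_i|). \tag{3.1}$$

Let $\mathcal R$ be its infimum over all $\varepsilon$-private mechanisms, and $\mathcal R^{\rm deg}$ its infimum over the degree-based ones. For private estimators $\hat\beta$, define $\mathcal R_\beta$ and $\mathcal R_\beta^{\rm deg}$ in the same way, with $v_i(\beta^\circ)|\hat\beta_i-\beta_i|$ in place of $|Y_i-d_i|$.

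## 4. Optimal release of degrees and estimation of β

### 4.1. Optimality of Laplace noise under moderate privacy

The first bound holds at each parameter value, even for a mechanism that knows that value.

**Theorem 1** (Laplace bound). *Let $\beta^\circ\in\Theta$ and $\varepsilon>0$. For every $\varepsilon$-private $Y\in\mathbb Z^n$ and every integer $t\ge1$,*

$$\sum_i\omega_i\,\mathbb P_{\beta^\circ}(|Y_i-d_i|\ge t)\ \ge\ \mathbb P(|\xi|\ge t)-\frac{C}{(1-\alpha)\sqrt\lambda},$$

*where $C$ depends only on $L$. Consequently, if $\varepsilon=O(1)$ and $\varepsilon^2\lambda\to\infty$, then $\mathcal R=\mathbb E\,\ell(\varepsilon|\xi|)+o(1)$ for every loss.*

In this regime neither de-noising nor access to the whole graph reduces the average error to first order.

### 4.2. Efficiency bounds under strong privacy

Now suppose that

$$\frac{\varepsilon\lambda}{\log^2n}\to\infty\qquad\text{and}\qquad\varepsilon^2\lambda\log n\to0. \tag{4.1}$$

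Then $\beta$ can be estimated consistently, but the leading term of the error is due to privacy. Let $\Lambda$ be standard logistic, with density $\frac14\cosh^{-2}(w/2)$. Let $\Xi$ be standard Laplace, with density $\frac12e^{-|w|}$.

**Theorem 2** (Efficiency bounds). *Assume (4.1). For every loss and every sequence of centers $\beta^\circ$,*

$$\liminf\mathcal R\ge\mathbb E\,\ell(|\Lambda|),\qquad\liminf\mathcal R^{\rm deg}\ge\mathbb E\,\ell(2|\Xi|).$$

*The same bounds hold for $\mathcal R_\beta$ and $\mathcal R_\beta^{\rm deg}$.*

**Remark.** The proof raises the parameters of a fraction $a$ of the nodes and lowers those of another fraction $a$. This direction is normal to a facet (2.1) with $|S|=|S'|=an$. The number of edges that change is proportional to the right side of (2.1), and hence to $a(1-a)$. This forces the symmetrized quantile function of the errors to have slope at least $1/\{a(1-a)\}$, which is the slope of the logistic quantile function.

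### 4.3. Releasing degrees with logistic errors

We first describe the idea. If independent logistic variables $w_i/\varepsilon$ are added to the degrees, the privacy loss of the edge $ij$ is about $\varepsilon(m_i+m_j)$, where $m_i=\tanh(w_i/2)$. This can be as large as $2\varepsilon$. But the $m_j$ are uniform on $[-1,1]$, so $m_i+m_j$ and $\operatorname{sign}(m_i+m_j)$ have nearly the same average over $j$. Their difference acts only on the residual of the graph after its degrees have been fitted. By coupling the noise to this residual, we replace the first privacy loss by the second and leave the law of any fixed set of errors almost unchanged.

Fix an integer $K\ge1$ and let $\mathcal M=\{-1,-1+2/K,\dots,1\}$. Let $b$ be the law on $\mathcal M^n$ under which the coordinates are independent averages of $K$ fair signs. With $\operatorname{sign}(0)=0$, define

$$k(a,a')=(1+1/K)\operatorname{sign}(a+a')-a-a',\qquad k(m)=\big(k(m_i,m_j)\big)_{ij\in E}.$$

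Since $\sum_{a'\in\mathcal M}\operatorname{sign}(a+a')=Ka$, we have

$$\sum_{a'\in\mathcal M}k(a,a')=0\qquad\text{for all }a\in\mathcal M. \tag{4.2}$$

Given a pilot estimate $\tilde\beta\in\Theta$, mark quantities evaluated at $\tilde\beta$ with a tilde, and put

$$\Pi=I-\operatorname{diag}(\tilde v_{ij})D^\top\tilde V^{-1}D,\qquad B_A(m)=\varepsilon\,\langle k(m),\Pi(A-\tilde p)\rangle,$$

$$\Gamma(m)=\frac1\lambda\max_{i,\ a\in\mathcal M}\Big|\sum_{j\ne i}\tilde v_{ij}\,k(a,m_j)\Big|,\qquad T=\{m:\Gamma(m)\le1/K\}.$$

By Lemma 1,

$$\|\Pi^\top k(m)-k(m)\|_\infty\le 2C_0\,\Gamma(m). \tag{4.3}$$

So with $\eta=(1+2C_0)/K$,

$$\big|\big(D^\top m+\Pi^\top k(m)\big)_{ij}-\operatorname{sign}(m_i+m_j)\big|\le\eta\qquad\text{for }m\in T. \tag{4.4}$$

The noise will have density $e^{-F_A}/Z(A)$, where

$$F_A(w)=\frac2K\log\sum_{m\in T}b(m)\exp\Big\{\frac K2\big(m\cdot w+B_A(m)\big)\Big\},\qquad Z(A)=\int_{\mathbb R^n}e^{-F_A(w)}\,dw .$$

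In an exponential mechanism [McSherry and Talwar (2007)] the normalizing constant can double the privacy cost. The general extension theorem of Borgs et al. (2018) also loses a factor of two, which would cancel the whole gain. We avoid this by combining the concavity of $\log Z$ with a smooth upper bound, as in Nissim, Raskhodnikova and Smith (2007), and a distance test, as in Dwork and Lei (2009).

Call a graph $A$ *balanced* if $\|\nabla\log Z(A)\|_\infty\le2\eta\varepsilon$, where $Z$ is viewed as a function on $\mathbb R^E$. Let $\rho(A)\in[0,\infty]$ be the edit distance from $A$ to the set of unbalanced graphs. Define

$$\bar Z(A)=\max_{A'\in\{0,1\}^E}Z(A')\,e^{-2\eta\varepsilon\|A-A'\|_1},\qquad\pi(A)=\frac1{1+3e^{-\eta\varepsilon\rho(A)}}.$$

> **Algorithm 1.** *Input:* a graph $A$ and parameters $\varepsilon$, $K$. *Output:* degrees $Y$ and an estimate $\hat\beta$.
>
> 1. Obtain $z$ from the discrete Laplace mechanism with budget $\varepsilon/K$. Let $\tilde\beta$ minimize $\|z-\mu(\cdot)\|_\infty$ over $\Theta$.
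> 2. With probability $\pi(A)Z(A)/\bar Z(A)$, draw $w$ from $e^{-F_A}/Z(A)$ and set $y=d-w/\varepsilon$. Otherwise fall back to $y=z$.
> 3. Let $Y$ be a point of $\{0,\dots,n-1\}^n$ nearest to $y$.
> 4. Return $Y$ and $\hat\beta=\tilde\beta+\tilde V^{-1}\big(Y-\mu(\tilde\beta)\big)$.

**Theorem 3** (Logistic limit). *Assume (4.1). Run Algorithm 1 with $\varepsilon/(1+5\eta)$ in place of $\varepsilon$, and let $K\to\infty$ sufficiently slowly. For large $n$ the mechanism is $\varepsilon$-private. For each fixed $s$, both*

$$\big(\varepsilon(Y_i-d_i)\big)_{i\in I}\qquad\text{and}\qquad\big(\varepsilon v_i(\hat\beta_i-\beta_i)\big)_{i\in I}$$

*converge in distribution, and with all moments, to $s$ independent copies of $\Lambda$. The convergence is uniform over $\beta\in\Theta$ and over sets $I$ of $s$ nodes.*

## 5. Comparison of the two mechanisms

**Corollary 1** (The cost of sufficiency). *Under (4.1), for every loss and every sequence of centers,*

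$$\mathcal R,\ \mathcal R_\beta\to\mathbb E\,\ell(|\Lambda|),\qquad\mathcal R^{\rm deg},\ \mathcal R^{\rm deg}_\beta\to\mathbb E\,\ell(2|\Xi|).$$

The table gives the limits for the normalized error $\varepsilon v_i(\hat\beta_i-\beta_i)$.

| | Best degree-based mechanism | Best mechanism |
|---|---|---|
| Probability of absolute error above $t$ | $e^{-t/2}$ | $2/(1+e^t)$ |
| Mean absolute error | $2$ | $2\log2\approx1.39$ |
| Mean squared error | $8$ | $\pi^2/3\approx3.29$ |
| Half-width of a 95% interval | $2\log20\approx5.99$ | $\log39\approx3.66$ |

**Remarks.**

1. We have $2/(1+e^t)<e^{-t/2}$ for all $t>0$. The improvement thus holds at every node and every error level.

2. Under squared loss, the best degree-based procedure has relative efficiency $\pi^2/24\approx0.41$. It needs a privacy budget about 56% larger to match Algorithm 1.

3. Neither mechanism depends on $\ell$ or $\beta^\circ$, and their limit laws hold node by node. When the coordinates of $\beta^\circ$ are equal, $\omega_i=1/n$. The same limits therefore hold for the unweighted average loss, maximized over all of $\Theta$.

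4. Averaging Algorithm 1 over the graphs with a given degree sequence preserves its risk, by sufficiency. Corollary 1 shows that the averaged mechanism is no longer $\varepsilon$-private.

## 6. Conclusions and future work

Perturbing the sufficient statistic is the optimal way to release degrees when the noise is small compared with their sampling fluctuations. When the noise is large, the optimal mechanism also uses the rest of the graph, although given the degrees it carries no information about $\beta$.

Three limitations remain. We do not determine the optimal risk when $\varepsilon^2\lambda$ lies between the orders $1/\log n$ and $1$. We have no polynomial-time implementation of Algorithm 1. Finally, Theorem 3 is asymptotic, and we make no claim about the size of network at which the gain appears. It would also be of interest to find the optimal error laws for hypergraph and log-linear models, whose marginal polytopes have more complicated facets.

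## 7. Proofs

### 7.1. Proof of Lemma 1

The equation $Vx=r$ reads $x+Sx=(r_i/v_i)_i$, where $S$ is stochastic with off-diagonal entries at least $c/n$. Write $\operatorname{osc}x=\max x-\min x$. Any two rows of $S$ share mass at least $c/3$, so $\operatorname{osc}(Sx)\le(1-c/3)\operatorname{osc}x$. Hence $\operatorname{osc}x\le C\|r\|_\infty/\lambda$. Finally, $2|x_i|\le|r_i|/v_i+\operatorname{osc}x$. ∎

### 7.2. Proof of Theorem 1

Put $X=d-Y$ and fix an integer $t$. Let $S=\{i:X_i\ge t\}$ and $S'=\{i:X_i\ge t+1\}$, with weights $s=\omega(S)$ and $s'=\omega(S')$. Let $\kappa=2\max_i\omega_i\le C/n$, and read $0/0$ as $0$.

Hold $Y$ fixed and add a missing edge between $i,j\in S$. Then $S$ is unchanged, both nodes lie in $S'$, and $s'$ grows by at most $\kappa$. The probability of the graph is multiplied by $p_{ij}/(1-p_{ij})$. The conditional probability of $Y$ is multiplied by at least $e^{-\varepsilon}=\alpha^2$. Therefore

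$$\alpha^2\,\mathbb E\Big[\frac{1-A_{ij}}{1-p_{ij}}\,\frac{\mathbf 1\{i,j\in S\}}{\alpha s+s'+\kappa}\Big]\le\mathbb E\Big[\frac{A_{ij}}{p_{ij}}\,\frac{\mathbf 1\{i,j\in S'\}}{\alpha s+s'}\Big].$$

Multiply by $\omega_i\omega_j$ and sum over $i\ne j$. Let $W_0$ and $W_1$ have off-diagonal entries $(A_{ij}-p_{ij})/(1-p_{ij})$ and $(A_{ij}-p_{ij})/p_{ij}$. By Lemma 2, both have expected norm at most $Cn/\sqrt\lambda$.

Since $\sum_{i\in S}\omega_i^2\le Cs/n$, the summed numerator on the left is at least $s^2-Cs(1+\|W_0\|)/n$. The one on the right is at most $s'^2+Cs'\|W_1\|/n$. Removing $\kappa$ changes $\alpha^2s^2/(\alpha s+s'+\kappa)$ by at most $\kappa$. Thus

$$\mathbb E(\alpha s-s')=\mathbb E\,\frac{\alpha^2s^2-s'^2}{\alpha s+s'}\le\frac C{\sqrt\lambda}.$$

Deleting edges gives the same inequality for $-X$.

Let $u_t=\sum_i\omega_i\mathbb P(|X_i|\ge t)$. Adding the two inequalities, first for $t=0$ and then for $t\ge1$, gives

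$$u_1\ge\alpha(2-u_1)-C/\sqrt\lambda,\qquad u_{t+1}\ge\alpha u_t-C/\sqrt\lambda .$$

Since $\mathbb P(|\xi|\ge t)=2\alpha^t/(1+\alpha)$, the first claim follows by induction.

For the second claim, summation by parts gives the lower bound with $\min(\ell,M)$ in place of $\ell$, for each fixed $M$. The variables $\ell(\varepsilon|\xi|)$ are uniformly integrable, so we may let $M\to\infty$. The discrete Laplace mechanism attains the bound. ∎

### 7.3. Proof of Theorem 2

We use a volume comparison in the spirit of Hardt and Talwar (2010), applied to the spacings of the ordered errors.

Evaluate $v_{ij}$, $v_i$ and $V$ at $\beta^\circ$, and put $\sigma_i=v_i/\lambda\asymp1$. For a fixed $R$ and $x\in[-2R,2R]^n$, consider $\beta=\beta^\circ+x/(\varepsilon\lambda)$, which lies in $U$ for large $n$. Uniformly over $x$ and over coordinates,

$$\varepsilon p_{ij}(x)=\varepsilon p_{ij}(0)+\frac{v_{ij}(x_i+x_j)}\lambda+o(1/n),\qquad\varepsilon\mu(x)=\varepsilon\mu(0)+\frac{Vx}\lambda+o(1). \tag{7.1}$$

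We treat the two classes of mechanisms together, using

$$\begin{aligned}
N(u)&=\lambda^{-1}\textstyle\sum_{i<j}v_{ij}|u_i+u_j|,& h(a)&=2a(1-a)&&\text{(all mechanisms)},\\
N(u)&=(2\lambda)^{-1}\|Vu\|_1,& h(a)&=a&&\text{(degree-based mechanisms)}.
\end{aligned}$$

In both cases $N$ is a norm and $N(u)\le C_1\|u\|_1$. Let $f_x$ be the density of the output under $x$, relative to the measure $\sum_AQ(\cdot\mid A)$.

**Lemma 3.** *Fix $R$ and $\theta>0$. For large $n$ there are functions $0\le f_x^-\le f_x$, with $\int f_x^-\to1$ uniformly in $x$, and probability densities $g_x$ such that*

$$f_x^-\le e^{N(x-x')+\theta n}\,g_{x'}\qquad\text{for all }x,x'\in[-2R,2R]^n .$$

*Proof. All mechanisms.* Couple the graphs under $x$ and $x'$ optimally, edge by edge. Their edit distance $H$ is a sum of independent indicators. By (7.1), $\varepsilon\,\mathbb EH=N(x-x')+o(n)=O(n)$. Bernstein's inequality gives

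$$\mathbb P\{\varepsilon H>N(x-x')+\theta n/2\}\le e^{-cn/\varepsilon}.$$

Iterating the definition of privacy, we obtain

$$\int\big(f_x-e^{N(x-x')+\theta n/2}f_{x'}\big)_+\le e^{-cn/\varepsilon}.$$

Take a grid of $e^{O(n)}$ points such that each point of the cube is within $N$-distance $\theta n/2$ of the grid. Let $g_{x'}$ be the output density at a nearest grid point. Let $f_x^-$ be the minimum of $f_x$ and of the functions $e^{N(x-x')+\theta n/2}f_{x'}$, for $x'$ in the grid. The mass lost is at most $e^{O(n)-cn/\varepsilon}$, which tends to zero because $\varepsilon\to0$.

*Degree-based mechanisms.* Let $d$ be an integer vector with even sum and $\|d-\mu(0)\|_\infty=o(\lambda)$. We claim that for each pair $ij$ it has a realization without that edge.

Join $i$ to any $d_i$ other nodes, avoiding $j$. The residual sequence $d^*$ on the other $n-1$ nodes has even sum. It is within $o(\lambda)$ of the expected degrees of the model on those nodes. In that model, by Lemma 1, the vector $p+\operatorname{diag}(v)D^\top V^{-1}(d^*-Dp)$ has entries in $[0,1]$, and its degrees are $d^*$. So $d^*$ is a degree sequence, which proves the claim.

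Consequently a step $d\mapsto d\pm(\mathbf e_i+\mathbf e_j)$ changes $Q(\cdot\mid d)$ by a factor of at most $e^\varepsilon$. Two such vectors $d,d'$ are joined by at most $\|d-d'\|_1/2+3\|d-d'\|_\infty$ steps. To see this, raise two deficient coordinates or lower two excessive ones for as long as possible. What remains is a sum of at most $\|d-d'\|_\infty$ vectors of the form $\pm2\mathbf e_i$ or $\mathbf e_i-\mathbf e_j$, each of which takes at most three steps.

Call $d$ *typical* for $x$ if $\|d-\mu(x)\|_\infty\le C\sqrt{\lambda\log n}$, a bound that is $o(1/\varepsilon)$. For large $C$, the degrees under $x$ are typical with probability $1-o(1)$. If $d$ and $d'$ are typical for $x$ and $x'$, then (7.1) gives

$$Q(\cdot\mid d)\le e^{N(x-x')+o(n)}Q(\cdot\mid d').$$

Average over such $d$ and $d'$. The lemma holds with $g_{x'}=f_{x'}$ and with $f_x^-$ the contribution of the typical $d$ to $f_x$. ∎

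*Step 1: A Bayes problem.* Let $x$ be uniform on $[-R,R]^n$, with $R$ chosen below. By Hoeffding's inequality, $\max_i|(Vx)_i/\lambda-\sigma_ix_i|\to0$ in probability. Define $\hat x_i=\varepsilon(Y_i-\mu_i(0))/\sigma_i$ and $e=x-\hat x$. By (7.1) and (4.1),

$$\max_i|\varepsilon(d_i-Y_i)-\sigma_ie_i|\to0\quad\text{in probability}.$$

For an estimator $\hat\beta$, take $\hat x=\varepsilon\lambda(\hat\beta-\beta^\circ)$, so that $\varepsilon v_i(\beta_i-\hat\beta_i)=\sigma_ie_i$ exactly. It suffices to bound $\sum_i\omega_i\ell(\sigma_i|e_i|)$ from below with probability tending to one. The vanishing discrepancy is absorbed by using the loss $\ell((\cdot-\zeta)_+)$ and then letting $\zeta\downarrow0$.

*Step 2: An expanding map.* Fix an integer $J$ and put $\delta=1/(2J)$. Divide the nodes into classes $\gamma$ according to which interval of length $\delta$ contains $\beta_i^\circ$. After setting aside boundedly many nodes, each class has size $n_\gamma=2Jk_\gamma$ for an integer $k_\gamma\ge1$. Put

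$$\sigma_\gamma=\min_{i\in\gamma}\sigma_i,\qquad M=\sum_\gamma n_\gamma\sigma_\gamma,\qquad\omega_\gamma=n_\gamma\sigma_\gamma/M .$$

For large $n$, $M\ge(1-C_2\delta)\sum_i\sigma_i$.

Order the coordinates of $e$ within each class; ties have probability zero. For $1\le j\le J$ define

$$W_{\gamma,j}=e_{(n_\gamma+1-jk_\gamma)}-e_{(jk_\gamma)},\qquad W_j=\sum_\gamma\omega_\gamma\sigma_\gamma W_{\gamma,j}.$$

Fix $j<J$ and let $a=j\delta$. Then $W_{\gamma,j}-W_{\gamma,j+1}=G_\gamma^-+G_\gamma^+$, where $G_\gamma^-$ and $G_\gamma^+$ are sums of $k_\gamma$ consecutive spacings, below and above the median.

For $\tau>0$, define $\phi(e)$ as follows. In every class, multiply these two sets of spacings by $1+\tau/G_\gamma^-$ and $1+\tau/G_\gamma^+$. Preserve the order, the other spacings and the middle coordinates. Nodes that were set aside do not move. The map is injective, and its Jacobian is

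$$\mathcal J=\prod_\gamma\prod_\pm(1+\tau/G_\gamma^\pm)^{k_\gamma-1}.$$

Use $\log(1+\tau/G)\ge\tau/(G+\tau)$, and then convexity of $1/t$ twice. This gives

$$\log\mathcal J\ge\sum_\gamma\frac{4\tau k_\gamma}{G_\gamma^-+G_\gamma^++2\tau}-O(1)\ge\frac{4\tau\delta M}{W_j-W_{j+1}+C\tau}-O(1). \tag{7.2}$$

Let $u$ equal $-\tau$ on the lowest fraction $a$ of each class, $\tau$ on the highest fraction $a$, and $0$ elsewhere. Then $\|\phi(e)-e-u\|_1\le2\delta\tau n$. Over any two classes the average of $|u_i+u_l|$ is $4a(1-a)\tau$, while $v_{il}$ is constant up to a factor $e^{2\delta}$. Also $u$ sums to zero on each class, so $(Vu)_i/\lambda=\sigma_iu_i+O(\delta\tau)$. For both choices of $N$ and large $n$, it follows that

$$N(\phi(e)-e)\le\tau M\{h(a)+C_3\delta\}. \tag{7.3}$$

*Step 3: Small gaps are unlikely.* Let $\mathcal E_j$ be the set of $e$ for which

$$W_j-W_{j+1}\le\frac{4\delta}{h(j\delta)+(C_3+2)\delta}.$$

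By (7.2) and (7.3), we can fix small $\tau,\theta>0$ such that $\log\mathcal J\ge N(\phi(e)-e)+3\theta n$ on $\mathcal E_j$, for all $j<J$ and large $n$. Choose $R\ge\tau$ with $1+\tau/R\le e^\theta$.

For each output $y$, apply Lemma 3 with $x'=\hat x(y)+\phi(x-\hat x(y))$, and change variables from $x$ to $x'$. Since $\|x'-x\|_\infty\le\tau$,

$$\mathbb P(e\in\mathcal E_j)\le o(1)+\frac{e^{-2\theta n}}{(2R)^n}\int_{[-R-\tau,R+\tau]^n}\Big(\int g_{x'}\Big)dx'\le o(1)+e^{-\theta n}.$$

As $W_J\ge0$, with probability tending to one we have, for all $j$,

$$\frac{W_j}2\ge t_j:=\sum_{l=j}^{J-1}\frac{2\delta}{h(l\delta)+(C_3+2)\delta}.$$

*Step 4: From gaps to losses.* In a class, $|e_{(i)}|+|e_{(n_\gamma+1-i)}|\ge W_{\gamma,j}$ whenever $i\le jk_\gamma$. Apply convexity of $\ell$ to each such pair, and then across classes. On the event just described,

$$\sum_i\omega_i\,\ell(\sigma_i|e_i|)\ge(1-C_2\delta)\,2\delta\sum_{j=1}^J\ell(t_j).$$

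Let $n\to\infty$ and then $J\to\infty$. By Fatou's lemma, the lower limit of the risk is at least

$$2\int_0^{1/2}\ell\Big(\int_a^{1/2}\frac{2\,dt}{h(t)}\Big)da .$$

The inner integral is $\log\{(1-a)/a\}$ in the first case and $2\log\{1/(2a)\}$ in the second. These are the upper $a$-quantiles of $\Lambda$ and $2\Xi$. ∎

### 7.4. Proof of Theorem 3

We fix $K$ and analyze Algorithm 1 as written. We show that it is $(1+5\eta)\varepsilon$-private and has the stated limits. Rescaling $\varepsilon$ then gives an $\varepsilon$-private mechanism with limit $(1+5\eta)\Lambda$. A diagonal argument over $K$, $s$ and the order of the moments completes the proof.

We use two facts about log-concavity.

- Marginals of log-concave functions are log-concave [Prékopa (1973)].
- Let $\nu$ have a log-concave density on a convex body of diameter $\Delta$, partitioned into sets $S_1,S_2,S_3$ with $\operatorname{dist}(S_1,S_2)\ge t$. Then $\nu(S_3)\ge(t/\Delta)\min\{\nu(S_1),\nu(S_2)\}$ [Dyer and Frieze (1991), Lovász and Simonovits (1993)].

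*Step 1: Privacy.* Fix any value of $z$. By (4.2) and Hoeffding's inequality, a uniform $m\in\mathcal M^n$ lies in $T$ with probability tending to one. For any $w$, it satisfies $m\cdot w\ge\|w\|_\infty$ with probability at least $1/(2K+2)$. Indeed, it suffices that $m_i=\operatorname{sign}w_i$ at a largest coordinate and that the remaining sum is nonnegative. Since $b(m)\ge2^{-Kn}$, for large $n$ we get

$$F_A(w)\ge\|w\|_\infty-2n-\max_m|B_A(m)|. \tag{7.4}$$

In particular $Z$ is finite and positive.

The function $(A,y)\mapsto F_A(\varepsilon(DA-y))$ is a log-sum-exp of affine functions, so it is convex. By (4.4), its derivative in each $A_{ij}$ is at most $(1+\eta)\varepsilon$ in absolute value. Prékopa's theorem shows that $\log Z$ is concave. The tangent plane inequality then gives

$$\bar Z(A)=Z(A)\qquad\text{for every balanced }A. \tag{7.5}$$

For all graphs $\bar Z\ge Z$, so line 2 of the algorithm is well defined.

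One edge changes $\log\bar Z$ by at most $2\eta\varepsilon$. It changes $\pi$ and $1-\pi$ by factors of at most $e^{\eta\varepsilon}$. In the first branch of line 2, $y$ has the sub-probability density

$$\varepsilon^n\,\pi(A)\,e^{-F_A(\varepsilon(DA-y))}/\bar Z(A).$$

One edge changes this by a factor of at most $e^{(1+4\eta)\varepsilon}$. The same is therefore true of its total mass $q(A)$.

It remains to control the fallback probability $1-q(A)$. If two neighboring graphs are both balanced, it equals $1-\pi$ at both, by (7.5). Otherwise $\rho\le1$ at both, so $q\le\pi\le1/2$ once $\eta\varepsilon\le1$. On that range $\log(1-q)$ is a 1-Lipschitz function of $\log q$. Thus line 2 is $(1+4\eta)\varepsilon$-private for every $z$. Composition with line 1 costs a further $\varepsilon/K\le\eta\varepsilon$.

*Step 2: A family of measures.* For a function $B$ on $\mathcal M^n$, put $H_B(w,m)=b(m)\exp\{\frac K2(m\cdot w+B(m))\}$. Let $\nu_B$ be the probability measure on $\mathbb R^n\times\mathcal M^n$ with density proportional to

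$$H_B(w,m)\Big(\sum_{m'}H_B(w,m')\Big)^{-1-2/K}.$$

Define $\nu_B^T$ in the same way, with $m$ and $m'$ restricted to $T$. The noise in Algorithm 1 has the law of $w$ under $\nu^T_{B_A}$. Differentiating $Z$ under the integral with $y$ fixed, and using (4.4), gives

$$|\partial_{ij}\log Z(A)|\le\varepsilon\big|\nu^T_{B_A}\big(\operatorname{sign}(m_i+m_j)\big)\big|+\eta\varepsilon . \tag{7.6}$$

When $B=0$, the sum over $m'$ equals $\prod_i\cosh^K(w_i/2)$. So under $\nu_0$ the pairs $(w_i,m_i)$ are independent and $w_i$ is standard logistic. Given $w_i$, the variable $K(1+m_i)/2$ is binomial with success probability $1/(1+e^{-w_i})$. This probability is uniform on $[0,1]$. Hence, as in Bayes's billiard argument, $m_i$ is exactly uniform on $\mathcal M$.

**Lemma 4** (Perturbation). *Let $X$ be a function on $\mathcal M^n$.*

*(i) The density $d\nu_{B+X}/d\nu_B$ lies between $e^{-(K+2)\max|X|}$ and $e^{(K+2)\max|X|}$. So does the corresponding density for the law of $m$ given $w$.*

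*(ii) If $\nu_B(e^{t|X|})\to1$ for every fixed $t>0$, then $d\nu_{B+X}/d\nu_B\to1$ in $L^2(\nu_B)$.*

*Proof.* With $G(w)=\nu_B(e^{KX/2}\mid w)$, the density is $e^{KX/2}G^{-1-2/K}/\nu_B(G^{-2/K})$, and the conditional density is $e^{KX/2}/G$. This gives (i).

For $t\ge1$, Jensen's inequality gives $\nu_B(e^{t|\log G|})\le\nu_B(e^{tK|X|/2})$. By Hölder's inequality, the logarithm $\psi$ of the density then satisfies $\nu_B(e^{2|\psi|})\to1$. Now use $(e^\psi-1)^2\le e^{2|\psi|}-1$. ∎

**Lemma 5** (The restriction to $T$ is negligible). *If $\max|B|=o(n)$, then $\Gamma(m)\to0$ in $\nu_B$-probability, and $\|\nu_B^T-\nu_B\|_{\rm TV}\le e^{-cn}$.*

*Proof.* Define $\bar\Gamma(w)$ like $\Gamma(m)$, with $k(a,m_j)$ replaced by $\nu_0(k(a,m_j)\mid w_j)$. These conditional means are bounded and Lipschitz in $w_j$, and they are centered by (4.2). For each fixed $\theta>0$, Hoeffding's inequality and Lemma 4(i) give

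$$\nu_B(\bar\Gamma>\theta)\le e^{-cn},\qquad\sup_w\nu_B(\Gamma>\bar\Gamma+\theta\mid w)\le e^{-cn}.$$

This proves the first claim.

Let $S_1=\{\bar\Gamma\le1/(4K)\}$ and $S_2=\{\bar\Gamma>1/(2K)\}$, and let $S_3$ be the rest of $\mathbb R^n$. For $w\notin S_2$, restricting the sum over $m'$ to $T$ changes it by a factor $1-O(e^{-cn})$. So on $S_2^c\times T$ the two measures are proportional up to a factor $1+O(e^{-cn})$. In particular,

$$\nu_B^T(S_3)\le e^{-cn}\,\nu_B^T(S_1). \tag{7.7}$$

It remains to show that $\nu_B^T(S_2)\le e^{-cn}$.

Let $\mathcal K=[-n^2,n^2]^n$. The unnormalized mass of $S_1$ is at least $4^ne^{-o(n)}$. By the bound (7.4), that of $\mathcal K^c$ is at most $e^{-n^2/2+O(n\log n)}$. Hence $\nu^T_B(\mathcal K^c)\le e^{-n}\nu_B^T(S_1)$.

The law of $w$ under $\nu_B^T$ is log-concave, and $\operatorname{dist}(S_1,S_2)\ge c$ because $\bar\Gamma$ is Lipschitz. The isoperimetric inequality on $\mathcal K$ gives

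$$\min\{\nu_B^T(S_1\cap\mathcal K),\ \nu_B^T(S_2\cap\mathcal K)\}\le Cn^3\,\nu_B^T(S_3).$$

By (7.7), the minimum cannot be the first term. So the second term is exponentially small. ∎

*Step 3: Size of the coupling.* Fix $r$, as large as we please. By Lemma 2, Bernstein's inequality and the tails of $\xi$, with probability $1-O(n^{-r})$,

$$\|A-p\|_{\rm op}\le C\sqrt\lambda,\qquad\|D(A-p)\|_\infty\le C\sqrt{\lambda\log n},\qquad\|z-d\|_\infty\le C\varepsilon^{-1}\log n. \tag{7.8}$$

In the first bound, $A-p$ is viewed as a symmetric matrix.

On this event, apply Lemma 1 to the weights averaged over the segment from $\beta$ to $\tilde\beta$. It gives $\|\beta-\tilde\beta\|_\infty\le C\log n/(\varepsilon\lambda)$. By Taylor's theorem and (4.1),

$$p-\tilde p=\operatorname{diag}(\tilde v_{ij})D^\top(\beta-\tilde\beta)+o\big(1/(n\varepsilon)\big)\quad\text{entrywise}. \tag{7.9}$$

The map $\Pi$ annihilates the first term on the right. Also $\|\Pi f-f\|_\infty\le C\|Df\|_\infty/n$ for every $f$. Therefore

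$$\Pi(A-\tilde p)=A-p+o\big(1/(n\varepsilon)\big)\quad\text{entrywise}. \tag{7.10}$$

Off the diagonal, the matrix $k(m)$ is constant on $(K+1)^2$ blocks. It follows that

$$\max_m|B_A(m)|\le C\varepsilon n\sqrt\lambda+o(n)=o(n). \tag{7.11}$$

*Step 4: Any fixed set of nodes decouples.* We use the cavity method of spin glass theory [Talagrand (2011)]. We may assume $s\ge4$. For a set $I$ of $s$ nodes, let $E_I$ be the set of pairs meeting $I$. Let $A^I$ equal $p$ on $E_I$ and $A$ elsewhere. Put

$$X(m)=B_A(m)-B_{A^I}(m)=\varepsilon\sum_{ij\in E_I}(A_{ij}-p_{ij})\big(\Pi^\top k(m)\big)_{ij}.$$

The coefficients are bounded for all $m$, by (4.3).

Let $f$ be a function of the edges in $E_I$ that changes by at most $C\varepsilon$ with each edge. Its martingale differences have the form $(A_{ij}-p_{ij})c_{ij}$, with $c_{ij}$ predictable and $|c_{ij}|\le C\varepsilon$. Since $\sum_{E_I}p_{ij}\le C\lambda$,

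$$\mathbb E\,e^{t(f-\mathbb Ef)}\le e^{Ct^2\varepsilon^2\lambda}\qquad\text{for }|t|\varepsilon\le1. \tag{7.12}$$

Condition on $z$ and on the edges outside $E_I$. This fixes $\Pi$ and $B_{A^I}$. Relative to their product law, the edges in $E_I$ now have density proportional to $e^f$, where $f=\log\mathbb P(z\mid A)$. By (7.12) and Jensen's inequality, this density has second moment at most $e^{C\varepsilon^2\lambda}\le2$.

Take $t_n=\{\log n/(\varepsilon^2\lambda)\}^{1/2}$, so that $t_n\varepsilon\to0$. By the Cauchy–Schwarz inequality and (7.12), the conditional mean of $e^{t_n|X(m)|}$ is at most $n^C$ for each $m$. Integrate over $m$, apply Markov's inequality, and take a union bound over $I$. With probability $1-O(n^{-r})$,

$$\nu_{B_{A^I}}\big(e^{t_n|X|}\big)\le n^{C}\qquad\text{for all }I. \tag{7.13}$$

Call $(A,z)$ *good* if (7.8) and (7.13) hold. All limits below are uniform over good pairs. By (4.1), $t_n/\log n\to\infty$. So (7.13) and Jensen's inequality verify the hypothesis of Lemma 4(ii).

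The expansion (7.10) also holds for $A^I$, because $\|D(A^I-p)\|_\infty\le\|D(A-p)\|_\infty+s$. Hence the terms of $B_{A^I}$ indexed by $E_I$ sum to $o(1)$, uniformly in $m$. By Lemma 4(i), deleting them changes the density by a factor $1+o(1)$. What remains does not depend on $(m_i)_{i\in I}$, so these nodes factor out of the measure.

We conclude that under $\nu_{B_A}$, *the law of $(w_i,m_i)_{i\in I}$ has density tending to $1$ in $L^2$ relative to its law under $\nu_0$, uniformly in $I$.*

*Step 5: The fallback is rare.* Fix $R$. Let $(A,z)$ be good, and let $A'$ be a graph with $\|A'-A\|_1\le R/\varepsilon$. By (4.3),

$$X':=B_{A'}-B_A=\varepsilon\sum_{ij\in E}(A'_{ij}-A_{ij})\,k(m_i,m_j)+O(R\,\Gamma(m)).$$

In particular $X'$ is bounded.

Under $\nu_0$, the variables $k(m_i,m_j)$ for distinct pairs are orthogonal, by (4.2). By Step 4, their mixed moments under $\nu_{B_A}$ tend to zero uniformly. The second moment of the first term of $X'$ is therefore $O(R\varepsilon)+o(R^2)$. The second term tends to zero in probability, by Lemma 5. Thus Lemma 4(ii) applies to $X'$.

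Together with (7.11) and Lemma 5, this shows that $\nu^T_{B_{A'}}$ is within $o(1)$ of $\nu_{B_A}$ in total variation. By Step 4 and the symmetry of the uniform law,

$$\max_{ij}\big|\nu^T_{B_{A'}}\big(\operatorname{sign}(m_i+m_j)\big)\big|\to0 .$$

By (7.6), every such $A'$ is balanced for large $n$. Since $R$ was arbitrary, $\varepsilon\rho(A)\to\infty$. Now (7.5) gives $q(A)=\pi(A)\to1$.

*Step 6: The limit laws.* Condition on a good pair and on the first branch of line 2. Step 4 and Lemma 5 show that $(w_i)_{i\in I}$ converges to independent logistic variables. Rounding changes $\varepsilon y_i$ by at most $\varepsilon$. Truncation to $[0,n-1]$ cannot increase an error. It is inactive with probability tending to one, since $d_i$ and $n-1-d_i$ are at least $c\lambda\gg1/\varepsilon$.

The normalized errors are always at most $n$, so the exponentially small term of Lemma 5 does not affect their moments. The $L^2$ statement of Step 4 therefore gives convergence of all conditional moments.

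The fallback has vanishing probability, and $\varepsilon|z_i-d_i|$ has bounded moments of all orders. By the Cauchy–Schwarz inequality, the fallback contributes $o(1)$ to each moment. Pairs that are not good contribute $o(1)$ when $r$ is large. This proves the claim for $Y$.

For $\hat\beta$, put $e=\varepsilon(Y-d)$. For good pairs, (7.8) and (7.9) give

$$\varepsilon(\hat\beta-\beta)=\tilde V^{-1}e+o(1/\lambda)\quad\text{entrywise}.$$

The matrix $\tilde V\operatorname{diag}(1/\tilde v_i)-I$ has entries $O(1/n)$. Applying Lemma 1 to its columns yields

$$\tilde v_i(\tilde V^{-1}e)_i=e_i+\sum_lc_{il}e_l,\qquad|c_{il}|\le C/n,$$

with coefficients determined by $z$.

Given a good pair and the first branch, the mixed second moments of the $e_l$ tend to zero uniformly. So the last sum tends to zero in probability. Its moments are bounded, by Minkowski's inequality. Finally, $v_i/\tilde v_i\to1$ for good pairs, and $\varepsilon v_i|\hat\beta_i-\beta_i|=O(n)$ always. The claim for $\hat\beta$ follows. ∎

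### 7.5. Proof of Corollary 1

Theorem 2 gives the lower bounds. Theorem 3 gives the upper bounds for $\mathcal R$ and $\mathcal R_\beta$, since $v_i(\beta)/v_i(\beta^\circ)\to1$ uniformly on $U$.

The discrete Laplace mechanism attains the bound for $\mathcal R^{\rm deg}$, because $\varepsilon\xi\to2\Xi$ with all moments. For $\mathcal R_\beta^{\rm deg}$, replace line 2 of Algorithm 1 by an independent discrete Laplace release with budget $(1-1/K)\varepsilon$. The resulting mechanism is degree-based and $\varepsilon$-private. The argument for $\hat\beta$ in Step 6 applies to it, and we let $K\to\infty$. ∎

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44** 2479–2506.

Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.

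Brenner, H. and Nissim, K. (2014). Impossibility of differentially private universally optimal mechanisms. *SIAM J. Comput.* **43** 1513–1540.

Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q. and Yi, F. (2024). Edge differentially private estimation in the β-model via jittering and method of moments. *Ann. Statist.* **52** 708–728.

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* **21** 1400–1435.

Dong, J., Su, W. J. and Zhang, L. (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. In *Proc. STOC* 371–380.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Proc. TCC* 265–284.

Dyer, M. and Frieze, A. (1991). Computing the volume of convex bodies: A case where randomness provably helps. *Proc. Sympos. Appl. Math.* **44** 123–169.

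Fan, Y., Zhang, H. and Yan, T. (2020). Asymptotic theory for differentially private generalized β-models with parameters increasing. arXiv:2002.12733.

Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* **41** 1673–1693.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. In *Proc. STOC* 705–714.

Hillar, C., Lin, S. and Wibisono, A. (2012). Inverses of symmetric, diagonally dominant positive matrices and applications. arXiv:1203.6812.

Hopkins, S. B., Kamath, G. and Majid, M. (2022). Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. In *Proc. STOC*.

Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: Differentially private β-model and synthetic graphs. *Ann. Statist.* **44** 87–112.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4** 359–412.

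Mahadev, N. V. R. and Peled, U. N. (1995). *Threshold Graphs and Related Topics*. North-Holland, Amsterdam.

Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

McMillan, A., Smith, A. and Ullman, J. (2022). Instance-optimal differentially private estimation. arXiv:2210.15819.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In *Proc. FOCS* 94–103.

Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. In *Proc. STOC* 75–84.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer, Berlin.

Yan, T. and Xu, J. (2013). A central limit theorem in the β-model for undirected random graphs with a diverging number of vertices. *Biometrika* **100** 519–524.
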